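\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tM}{\widetilde M}
\newcommand{\tH}{\widetilde H}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}

\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[lm]{Remark}

\title{Approximation Limits of Tractable Nonsymmetric Determinantal Point Processes}
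\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nonsymmetric determinantal point processes (DPPs) are fitted under a sufficient
condition for validity, usually that the parity kernel has spectral norm at most
one. We ask whether a better condition can remove the resulting
misspecification. Let the data come from a valid DPP on $n$ items whose parity
kernel has norm at most $1+n^{-\alpha}$, with $0\leq\alpha<1$. First, the
worst-case Kullback--Leibler error of the usual model is of order
$n^{1-\alpha}$. Second, and this is the main result, no tractable condition
improves this exponent. Unless $\NP=\coNP$, every model whose validity can be
certified in polynomial time has error at least $n^{1-\alpha-\varepsilon}$, for
each $\varepsilon>0$ and infinitely many $n$, and its total variation error tends
to one along these dimensions. The complexity assumption is also necessary.
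Third, every fixed level of a sum-of-squares hierarchy extending the usual
condition has error of order at least $n^{1-\alpha}$, without any assumption.
The last two bounds rest on a stable identification result for principal minors
of order at most four.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A determinantal point process (DPP) describes $n$ binary events, such as
defaults or data breaches, by giving each subset of $\{1,\ldots,n\}$ a
probability proportional to a principal minor of a matrix $L$. Nonsymmetric
matrices allow the events to be positively dependent. The difficulty is that all
$2^n$ principal minors must be nonnegative, and that testing the signs of these
minors is $\coNP$-complete \citep{coxson}. Estimation is therefore carried out in
a smaller class whose members are valid by construction. The usual choice is the
class $\mathcal L_\Sigma$ of matrices with a positive semidefinite symmetric part
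\citep{gartrell}. \citet[Proposition~1]{gl-a} show that this restriction is the
same as the condition $\|M\|_2\leq1$ of \citet{poinas} on the parity kernel
$M=(I-L)(I+L)^{-1}$. This leaves two questions: how much predictive accuracy the
restriction costs, and how much of that cost a better tractable condition could
recover.

Earlier work shows that the cost is not zero. Some distributions of the number of
events cannot arise from $\mathcal L_\Sigma$ \citep{poinas,gl-b}. For this count
there is a tractable remedy, since diagonally dominant kernels reproduce every
count distribution with full support \citep{gl-b}. For the random set itself,
\citet{anzai} bound the Kullback--Leibler error of symmetric DPPs. The hardness
results of \citet{coxson}, and of \citet{agarwal} for probabilistic circuits,
concern the recognition of a given valid representation. They do not bound an
approximation error, because a model may omit the true kernel and still contain
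another kernel with almost the same distribution. To our knowledge, no lower
bound on this error was available for all tractable conditions.

We measure the error over the valid kernels with $\|M\|_2\leq1+\eta$. The class
$\mathcal L_\Sigma$ loses at most $\eta n/2$ in expected log score, and it can
lose about $0.42\,\eta n$ when $\eta$ is small and $\eta n$ is large. Our main
result, Proposition~\ref{prop:main}, shows that this order is nearly optimal. Take
$\eta=n^{-\alpha}$ with $0\leq\alpha<1$. Unless $\NP=\coNP$, every model with
short, efficiently checkable proofs of validity loses at least
$(\eta n)^{1-\varepsilon}$ in infinitely many dimensions. Thus an excess norm
$\eta=o(1/n)$ is harmless, whereas an excess $\eta=n^{-0.99}$ already admits DPPs
that are nearly singular with respect to every member of the model. This is a
bound on the best fit in the population. It persists with unlimited data and an
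exact optimizer.

The proof has two main steps. We replicate a small DPP many times, so that even a
poor fit of the whole distribution must contain a very accurate fit of one copy
among its conditional distributions. We then show that an accurate fit of this
copy determines its kernel, up to diagonal similarity, transposition and a small
error. A proof of validity for the fitted kernel thereby becomes a proof that a
graph has no large cut. The encoding of cuts is adapted from \citet{poljak} and
\citet{coxson}, and the idea of deriving $\NP=\coNP$ from a tractable description
of a hard family goes back at least to \citet{karp}. Combined with a theorem of
\citet{grigoriev} and \citet{laurent}, the same steps give an unconditional bound
for sum-of-squares conditions.

Section~\ref{sec:models} defines the models and their approximation error.
Section~\ref{sec:spectral} evaluates this error for $\mathcal L_\Sigma$, and
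Section~\ref{sec:identification} gives the identification result.
Section~\ref{sec:lower} derives the lower bounds for other models, and
Section~\ref{sec:conclusion} concludes. The appendix contains the remaining
proofs.

\section{Valid kernels and constrained models}
\label{sec:models}

\subsection{Definitions and basic operations}

We code a random set $S$ by the signs $Y_i=1-2\cdot\1\{i\in S\}$. Write
$D_y=\operatorname{diag}(y)$, let $M_s$ be the principal submatrix of $M$ indexed
by $s$, and let $M'$ be its transpose. For a real $n\times n$ matrix $M$, define:
\begin{equation}
\label{eq:law}
p_M(y)=2^{-n}\det(I_n+D_yM)=2^{-n}\sum_{s}\det M_s\prod_{i\in s}y_i,
\qquad y\in\{-1,1\}^n.
\end{equation}
These numbers sum to one. The parity kernel $M$ is \emph{valid} if they are all
nonnegative, in which case:
\begin{equation}
\label{eq:moments}
\E\prod_{i\in s}Y_i=\det M_s.
\end{equation}
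A diagonal similarity $M\mapsto DMD^{-1}$ leaves $p_M$ unchanged. If the empty
set has positive probability, as it does for all the target distributions below,
then $p_M$ is the DPP with likelihood kernel $L=(I_n-M)(I_n+M)^{-1}$.

Let $s$ and $u$ be disjoint sets of items, with $s$ listed in any order and $u$
possibly empty. Let $\xi$ and $y_u$ be sign vectors indexed by $s$ and $u$, such
that $D_{y_u}+M_u$ is invertible. A \emph{conditional kernel} of $M$ is a matrix
of the form:
\begin{equation}
\label{eq:conditional}
D_\xi\left[M_s-M_{s,u}(D_{y_u}+M_u)^{-1}M_{u,s}\right].
\end{equation}
The following properties are known; see \citet[Section~1 and
Theorem~2.1]{poinas}.

\begin{lm}
\label{lem:basic}
Let $M$ be valid and let $Y$ have distribution $p_M$.
\begin{enumerate}[label=(\roman*)]
\item The matrix $D_{y_u}+M_u$ is invertible if and only if $\Pr(Y_u=y_u)>0$. The
kernel \eqref{eq:conditional} is then valid, and gives the distribution of
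$D_\xi Y_s$ conditional on $Y_u=y_u$.
\item Let $\zeta_1,\ldots,\zeta_n$ be random signs with means
$\delta_1,\ldots,\delta_n$, independent of each other and of $Y$. Then
$D_\zeta Y$ has kernel $D_\delta M$.
\item There is no real vector $z\neq0$ such that $|(Mz)_i|>|z_i|$ whenever
$z_i\neq0$.
\end{enumerate}
\end{lm}
\begin{proof}
Equation~\eqref{eq:moments} gives (ii), and shows that $Y_{s\cup u}$ and $Y_u$
have kernels $M_{s\cup u}$ and $M_u$. Part (i) follows by the Schur complement
formula. For (iii), given such a $z$, take $\delta_i=-z_i/(Mz)_i$ if $z_i\neq0$
and $\delta_i=0$ otherwise. Then $(I_n+D_\delta M)z=0$. But
$2^{-n}\det(I_n+D_\delta M)=\Pr(\zeta=Y)$ by (ii), and this probability is
positive because every $|\delta_i|<1$.
\end{proof}

\subsection{Certifiable models}

A \emph{model} is a sequence $\cC=(\cC_n)$ of nonempty sets of valid $n\times n$
kernels. We call it \emph{certifiable} if there is an algorithm with the
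following two properties.
\begin{enumerate}[label=(\alph*)]
\item Given $n$ and a binary string of length polynomial in $n$, it runs in time
polynomial in $n$, and either rejects the string or prints a valid rational
$n\times n$ kernel.
\item For each $M\in\cC_n$, some string makes it print a kernel $\widehat M$ with
total variation distance $\TV(p_M,p_{\widehat M})\leq2^{-n}$.
\end{enumerate}
The string may hold parameter values, auxiliary variables or a proof of validity,
and it may be arbitrarily hard to find. Property (b) allows real parameters to be
rounded. The definition covers every polynomial-time sufficient condition on $L$
or $M$, and every polynomial-time parameterization that always returns a valid
kernel, when the inputs have polynomially many digits.

The spectral-norm model is:
\[
\cB_n=\{M:\|M\|_2\leq1\}.
\]
It is the closure of the set of parity kernels of $\mathcal L_\Sigma$
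\citep[Proposition~1]{gl-a}. It is certifiable: the algorithm checks that
$I_n-\widehat M'\widehat M\succeq0$, and (b) holds after shrinking $M$ slightly
and rounding it, as in Appendix~\ref{app:converse}.

\subsection{Approximation error}

Let $\cV_n(\eta)$ be the set of valid $n\times n$ kernels with
$\|M\|_2\leq1+\eta$. The worst-case error of a model is:
\[
\cE_n(\cC,\eta)=\sup_{M\in\cV_n(\eta)}\ \inf_{\tM\in\cC_n}\KL(p_M\,\|\,p_{\tM}),
\]
where $\KL$ is the Kullback--Leibler divergence. The infimum is the loss in
expected log score, per observed set, of the best fit in the model. We state the
lower bounds for the R\'enyi divergence of order $1/2$:
\[
\cD(p,q)=-2\log\sum_y\sqrt{p(y)q(y)}.
\]
The sum is called the affinity of $p$ and $q$. The standard inequalities:
\begin{equation}
\label{eq:divergences}
\cD\leq\KL,\qquad 1-e^{-\cD/2}\leq\TV\leq\sqrt{\cD},
\end{equation}
turn a lower bound on $\cD$ into lower bounds on both $\KL$ and $\TV$.

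\section{The spectral-norm model}
\label{sec:spectral}

\subsection{Replication of a kernel}

The next lemma brings the norm of any valid kernel close to one and multiplies
its approximation error. The fitted kernel is not required to share the block
structure of the true one.

\begin{lm}
\label{lem:replication}
Let $M_0\neq0$ be a valid $N\times N$ kernel, and let $m\geq1$ be an integer with
$\|M_0\|_2\leq(1+\eta)^m$. Suppose that $r=\lfloor n/(mN)\rfloor\geq1$. Then
there exists $M\in\cV_n(\eta)$ such that every valid $n\times n$ kernel $\tM$ has
an $N\times N$ conditional kernel $\tM_0$ satisfying:
\[
\cD(p_M,p_{\tM})\geq r\,\cD(p_{M_0},p_{\tM_0}).
\]
If $p_{M_0}$ has full support, so does $p_M$.
\end{lm}
\begin{proof}
Put $\lambda=\|M_0\|_2^{1/m}$. Let $M_1$ consist of $m\times m$ blocks of order
$N$, with $\lambda I_N$ in position $(j,j+1)$ for $j<m$, with
$(-\lambda)^{1-m}M_0$ in position $(m,1)$, and with zeros elsewhere. Each block
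row and column has one nonzero block, of norm $\lambda$, so
$\|M_1\|_2=\lambda\leq1+\eta$. For $y=(y^1,\ldots,y^m)$, block elimination gives:
\[
\det(I_{mN}+D_yM_1)=\det(I_N+D_{y^1}\cdots D_{y^m}M_0).
\]
Hence $M_1$ is valid. Its first $m-1$ layers are independent fair signs, and,
conditional on them, the entrywise product of all $m$ layers has distribution
$p_{M_0}$. Let $M$ be block diagonal, with $r$ copies of $M_1$ and a zero block
for the remaining items.

Order the items so that the last layers of the $r$ copies come at the end. Under
$p_M$, each of these layers has conditional distribution $p_{M_0}$ given the
preceding items, after sign changes determined by those items. Under $p_{\tM}$,
the same conditioning and sign changes produce a conditional kernel of $\tM$,
provided that the conditioning event has positive probability. Events of
probability zero contribute nothing to the affinity.

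Among the finitely many $N\times N$ conditional kernels of $\tM$, let $\tM_0$ be
one whose distribution has the largest affinity $a$ with $p_{M_0}$. In
$\sum_y\{p_M(y)p_{\tM}(y)\}^{1/2}$, sum over the $r$ last layers one at a time,
starting from the end. Each summation gives a factor of at most $a$. What remains
is the affinity of two marginal distributions, which is at most one. The affinity
of $p_M$ and $p_{\tM}$ is therefore at most $a^r$.
\end{proof}

\subsection{The error of the spectral-norm condition}

\begin{prop}
\label{prop:spectral}
Let $\eta>0$ and $m=\lceil\log3/\{2\log(1+\eta)\}\rceil$. Then:
\[
\left\lfloor\frac{n}{3m}\right\rfloor\log2
\ \leq\ \cE_n(\cB,\eta)
\ \leq\ n\log\frac{2+2\eta}{2+\eta}
\ \leq\ \frac{\eta n}{2}.
\]
\end{prop}
\begin{proof}
For $M\in\cV_n(\eta)$, take $\tM=M/(1+\eta)\in\cB_n$. By
Lemma~\ref{lem:basic}(ii), this amounts to keeping each sign with probability
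$\pi=(2+\eta)/(2+2\eta)$ and reversing it otherwise. Thus $p_{\tM}\geq\pi^np_M$,
which gives the upper bound.

For the lower bound, we use three items that occur together with probability
$1/2$ and are otherwise all absent. Their count is one of the indecomposable
examples of \citet{gl-b}. By \eqref{eq:moments}, a kernel for this distribution
is:
\[
M_0=\begin{pmatrix}0&1&1\\-1&0&1\\-1&-1&0\end{pmatrix},
\qquad \|M_0\|_2=\sqrt3\leq(1+\eta)^m.
\]
Let $\tM_0\in\cB_3$ have eigenvalues $\mu_1,\mu_2,\mu_3$, with $\mu_1$ real. The
probabilities it assigns to $\pm(1,1,1)$ are $q_\pm=a_\pm b_\pm$, where:
\[
a_\pm=\frac{1\pm\mu_1}{2}\geq0,
\qquad
b_\pm=\frac{(1\pm\mu_2)(1\pm\mu_3)}{4}\geq0.
\]
We have $a_++a_-=1$ and $b_++b_-=(1+\mu_2\mu_3)/2\leq1$. The Cauchy--Schwarz
inequality gives $\sqrt{q_+}+\sqrt{q_-}\leq1$, that is,
$\cD(p_{M_0},p_{\tM_0})\geq\log2$.

By Lemma~\ref{lem:replication}, it remains to check that a conditional kernel
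$M^c$ of any $M\in\cB_n$ has norm at most one. In the notation of
\eqref{eq:conditional}, associate with $w\in\mathbb R^{s}$ the vector $z$ given
by:
\begin{equation}
\label{eq:lift}
z_s=w,\qquad z_u=-(D_{y_u}+M_u)^{-1}M_{u,s}w,\qquad z_i=0\ \text{ otherwise}.
\end{equation}
Then $(Mz)_s=D_\xi M^cw$ and $(Mz)_u=-D_{y_u}z_u$. Hence $\|Mz\|\leq\|z\|$ implies
$\|M^cw\|\leq\|w\|$.
\end{proof}

When $\eta\to0$ and $\eta n\to\infty$, the lower bound is equivalent to
$\{2\log2/(3\log3)\}\eta n\simeq0.42\,\eta n$. The two bounds then differ by less
than 20\%.

\section{Stable identification}
\label{sec:identification}

The example above is specific to $\cB_n$. A model can be enlarged to contain it,
and indeed all valid block-diagonal kernels with blocks of bounded size. To treat
all certifiable models at once, we need blocks that encode a hard problem and
whose kernels are determined by their distributions.

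\subsection{Kernels associated with a graph}

Let $h\geq3$, and let $G$ be a connected simple graph on $\{1,\ldots,h-1\}$. Let
$W$ be its Laplacian matrix, bordered by a zero row and a zero column with index
$0$, and let $J$ be the $h\times h$ matrix of ones. For $h^2\leq\tau\leq2h^4$,
define:
\[
\Gamma=J+h^2W,
\qquad
H=\begin{pmatrix}0&J\\ \Gamma&0\end{pmatrix},
\qquad
M_{G,\tau}=\tau^{-1/2}H.
\]
We label the two groups of items by $0,\ldots,h-1$ and
$\bar0,\ldots,\overline{h-1}$. Exchanging the groups transforms $H$ into $H'$.
The matrix $\Gamma$ is symmetric positive semidefinite. Its entries are nonzero
integers of modulus at most $h^3$, and they equal one in row $0$ and column $0$.
In particular, $\|M_{G,\tau}\|_2\leq h^3$.

Since $J$ has rank one, equation~\eqref{eq:law} becomes:
\begin{equation}
\label{eq:graphlaw}
p_{M_{G,\tau}}(x,y)=2^{-2h}\left(1-\frac{y'\Gamma x}{\tau}\right),
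\qquad x,y\in\{-1,1\}^h.
\end{equation}
Thus the principal minor of $M_{G,\tau}$ on $\{i,\bar j\}$ is
$-\Gamma_{ij}/\tau$, and its other nonempty principal minors vanish. Positive
semidefiniteness gives $2y'\Gamma x\leq x'\Gamma x+y'\Gamma y$. The kernel is
therefore valid, with full support, when:
\begin{equation}
\label{eq:graphvalid}
\tau>\max_{x\in\{-1,1\}^h}x'\Gamma x.
\end{equation}
If $\operatorname{cut}(x)$ is the number of edges whose endpoints have opposite
signs, then:
\begin{equation}
\label{eq:cut}
x'\Gamma x=\Bigl(\sum_{i=0}^{h-1}x_i\Bigr)^2+4h^2\operatorname{cut}(x).
\end{equation}

\subsection{Recovery from approximate principal minors}

\citet{loewy} identifies a matrix from all its exact principal minors under a
rank condition. Exact minors of order at most four suffice in several classes of
dense matrices \citep{boussairi,aravind,gl-a}, and \citet{brunel} allow errors
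when the matrices are magnitude-symmetric. We need a statement in which the
minors are approximate and the competing matrix is arbitrary, with no bound on
its entries. We say that a real $2h\times2h$ matrix $\tM_0$ \emph{matches}
$(G,\tau)$ if:
\begin{equation}
\label{eq:match}
\bigl|\det(\tM_0)_s-\det(M_{G,\tau})_s\bigr|\leq h^{-61}
\qquad\text{whenever } |s|\leq4.
\end{equation}
We make no attempt to optimize the powers of $h$.

\begin{prop}[Stable identification]
\label{prop:stable}
There is an absolute constant $h_0\geq16$ such that the following holds for
$h\geq h_0$. If $\tM_0$ matches $(G,\tau)$, then, for some invertible diagonal
matrix $D$, the matrix $\sqrt\tau\,D\tM_0D^{-1}$ is entrywise within $h^{-9}$ of
$H$, or entrywise within $h^{-9}$ of $H'$.
\end{prop}
\begin{proof}
The minors involving items $0$ and $\bar0$ leave at most two possibilities for
each pair of opposite entries. The connectedness of $G$ forces the same choice
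for all pairs. See Appendix~\ref{app:stable} for the complete argument.
\end{proof}

Neither kernel has to be valid in Proposition~\ref{prop:stable}. The next lemma
shows that a weak global fit is enough to produce a matching kernel.

\begin{lm}
\label{lem:extract}
Let $h\geq h_0$, $0<\eta\leq1$ and $\eta n\geq h^3$, and assume
\eqref{eq:graphvalid}. There exists $M\in\cV_n(\eta)$, with full support, such
that every valid $\tM$ satisfying:
\[
\cD(p_M,p_{\tM})\leq\eta n\,h^{-127}
\]
has a conditional kernel that matches $(G,\tau)$.
\end{lm}
\begin{proof}
Apply Lemma~\ref{lem:replication} with $M_0=M_{G,\tau}$, $N=2h$ and
$m=\lceil h/\eta\rceil$. This is possible because
$(1+\eta)^m\geq2^h\geq h^3$. Since $mN\leq4h^2/\eta$, we have
$r\geq\lfloor\eta n/(4h^2)\rfloor\geq\eta n/h^3\geq1$. Some conditional kernel
$\tM_0$ therefore satisfies $\cD(p_{M_0},p_{\tM_0})\leq h^{-124}$. By
\eqref{eq:divergences}, the total variation distance is at most $h^{-62}$. By
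\eqref{eq:moments}, corresponding principal minors differ by at most
$2h^{-62}\leq h^{-61}$.
\end{proof}

\section{Lower bounds for tractable models}
\label{sec:lower}

\subsection{Arbitrary certifiable models}

\begin{prop}[Optimality of the spectral-norm exponent]
\label{prop:main}
Let $\cC$ be a certifiable model, and fix $0\leq\alpha<1$.
\begin{enumerate}[label=(\roman*)]
\item Assume $\NP\neq\coNP$. For every $\varepsilon>0$, there are infinitely many
$n$ for which some $M\in\cV_n(n^{-\alpha})$, with full support, satisfies:
\begin{equation}
\label{eq:main}
\inf_{\tM\in\cC_n}\cD(p_M,p_{\tM})\geq n^{1-\alpha-\varepsilon}.
\end{equation}
\item Assume that no nondeterministic algorithm recognizes the unsatisfiable
3-CNF formulas in $\ell$ variables in time $2^{O(\sqrt\ell)}$. Then the right-hand
side of \eqref{eq:main} can be replaced by $n^{1-\alpha}/(\log n)^\kappa$, where
$\kappa$ is an absolute constant.
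\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The assumption in (ii) is implied by the nondeterministic exponential time
hypothesis \citep[see][for hypotheses of this type]{carmosino}. Under the
assumption in (i), Propositions~\ref{prop:spectral} and \ref{prop:main} give:
\[
\min_{\cC\ \mathrm{certifiable}}\ \limsup_{n\to\infty}
\frac{\log\cE_n(\cC,n^{-\alpha})}{\log n}=1-\alpha,
\]
and the spectral-norm model attains the minimum for all $\alpha\in[0,1)$ at once.
Moreover, the distribution in \eqref{eq:main} is at total variation distance at
least $1-\exp(-n^{1-\alpha-\varepsilon}/2)$ from every member of the model. For
$\alpha=0$, the bound can be compared with the trivial model $\{0\}$ of
independent fair signs, whose error never exceeds $n\log2$. Over the valid
kernels of norm at most two, no certifiable model has a better exponent than this
trivial one.

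The assumption in (i) cannot be weakened.

\begin{prop}
\label{prop:converse}
If $\NP=\coNP$, the model consisting of all valid kernels is certifiable.
\end{prop}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

Thus there is no intermediate case. Either some certifiable model has zero error,
or none has error $O(n^{1-\alpha-\varepsilon})$ for any $\varepsilon>0$.

\subsection{Sum-of-squares models}

The inequality $\|M\|_2\leq1$ says that $\sum_i\{z_i^2-(Mz)_i^2\}$ is a sum of
squares. A natural way to relax it is to give the terms polynomial weights. For
$d\geq0$, let $\cS_{n,d}$ be the set of matrices $M$ for which there is a
polynomial identity:
\begin{equation}
\label{eq:sos}
\sum_{i=1}^n\sigma_i(z)\left\{z_i^2-(Mz)_i^2\right\}=\|z\|^{2d+2}+\sigma(z),
\end{equation}
where $\sigma,\sigma_1,\ldots,\sigma_n$ are sums of squares and
$\deg\sigma_i\leq2d$. Membership is a semidefinite feasibility problem of size
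$n^{O(d+1)}$. The set $\cS_{n,0}$ consists of the matrices that are diagonally
similar to a matrix of norm less than one. Up to closure, it generates the same
distributions as $\mathcal L_\Sigma$.

Every $M\in\cS_{n,d}$ is valid. Indeed, if $(I_n+D_\delta M)z=0$ with
$\delta\in[-1,1]^n$, the left-hand side of \eqref{eq:sos} is nonpositive, so
$z=0$. Hence $\det(I_n+D_\delta M)$, which equals one at $\delta=0$, is positive
on the whole cube. For these models, the lower bound needs no complexity
assumption, holds in all large dimensions, and has an explicit target.

\begin{prop}[Unconditional bound]
\label{prop:sos}
There is an absolute constant $c>0$ such that, for $d\geq0$, $0<\eta\leq1$ and
$c\,\eta n\geq(d+1)^3$, some $M\in\cV_n(\eta)$ with full support satisfies:
\[
\inf_{\tM\in\cS_{n,d}}\cD(p_M,p_{\tM})\geq\frac{c\,\eta n}{(d+1)^{127}}.
\]
\end{prop}
\begin{proof}
The target is the kernel of Lemma~\ref{lem:extract} for a complete graph. See
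Appendix~\ref{app:sos}.
\end{proof}

A fixed level therefore improves on the spectral-norm model by at most a constant
factor. Lowering the exponent requires a degree that grows as a power of
$\eta n$.

\begin{remark}[Mixtures]
The affinity of $p$ with a mixture $\sum_{j=1}^kw_jq_j$ is at most
$\sum_j\sqrt{w_j}\leq\sqrt k$ times its largest affinity with a component. Mixing
$k$ members of a model thus reduces each of our lower bounds by at most $\log k$.
In particular, mixtures of polynomial size leave the exponents unchanged.
\end{remark}

\begin{remark}[Cardinality truncation]
\citet{gl-a} fit the distribution conditional on $|S|\leq\bar n$. The lower bounds
of Propositions~\ref{prop:spectral} and \ref{prop:sos} hold for these conditional
distributions, with $\bar n$ in place of $n$. To see this, build the target on
$\bar n$ items and add the diagonal block $I_{n-\bar n}$, so that the other items
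never occur. The event that they are absent is contained in $\{|S|\leq\bar n\}$.
Conditioning the fitted distribution on this smaller event can only increase its
affinity with the target. Both models are closed under conditioning, by
\eqref{eq:lift} and Appendix~\ref{app:sos}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Restricting a nonsymmetric DPP to $\mathcal L_\Sigma$ can produce a large
misspecification error, even when the true kernel only slightly violates the
restriction. This error is not a defect of that particular condition. Unless
$\NP=\coNP$, every tractable way of guaranteeing validity has a worst-case error
with at least the same exponent. The reason is identification: a good fit must
reproduce part of the true kernel, and its proof of validity must then cover that
part.

These are asymptotic worst-case statements. They do not exclude gains from a
larger model in moderate dimension or on a particular dataset. We have also not
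determined whether some certifiable model achieves an error $o(\eta n)$.
Proposition~\ref{prop:sos} excludes this for fixed sum-of-squares levels, whereas
Proposition~\ref{prop:main}(ii) leaves room for a polylogarithmic gain.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:stable}}
\label{app:stable}

All implied constants in this proof are absolute, and $h$ is assumed to be large.
Put $\epsilon=h^{-52}$ and write:
\[
\tH=\sqrt\tau\,\tM_0=\begin{pmatrix}E&B\\ C&F\end{pmatrix}.
\]
Since $\tau^2h^{-61}\leq4h^{-53}\leq\epsilon$, the principal minors of order at
most four of $\tH$ and $H$ differ by at most $\epsilon$. The minor of $H$ on
$\{i,\bar j\}$ is $-\Gamma_{ij}$, and its other nonempty principal minors are
zero.

\paragraph{Orders one and two.}
The diagonal entries of $\tH$ have modulus at most $\epsilon$. The pair minors
then give:
\begin{equation}
\label{eq:pairs}
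B_{ij}C_{ji}=\Gamma_{ij}+O(\epsilon),\qquad
E_{ij}E_{ji}=O(\epsilon),\qquad
F_{ij}F_{ji}=O(\epsilon).
\end{equation}
As $|\Gamma_{ij}|\geq1$, no entry of $B$ is zero. Let $D$ have diagonal entries
$1/B_{i0}$ for item $i$ and $B_{0j}/B_{00}$ for item $\bar j$, and replace $\tH$
by $D\tH D^{-1}$. This preserves the principal minors and \eqref{eq:pairs}, and
it yields:
\[
B_{i0}=B_{0j}=1,\qquad C_{0i}=1+O(\epsilon),\qquad C_{j0}=1+O(\epsilon).
\]

\paragraph{Order three.}
Expand the minor on $\{i,k,\bar0\}$, with $i\neq k$. Every term containing a
diagonal entry is $O(\epsilon)$. The two other terms are $t_1=E_{ik}C_{0i}$ and
$t_2=E_{ki}C_{0k}$. Hence $t_1+t_2=O(\epsilon)$, while $t_1t_2=O(\epsilon)$ by
\eqref{eq:pairs}. It follows that $t_1^2+t_2^2=O(\epsilon)$, so all entries of $E$
are $O(\epsilon^{1/2})$. The minors on $\{0,\bar j,\bar l\}$ give the same bound
for $F$.

\paragraph{Two possibilities for each cell.}
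Fix $i,j\geq1$, and put $b=B_{ij}$ and $c=C_{ji}$. The minor on
$\{0,i,\bar0,\bar j\}$ is affine in each of $b$ and $c$. The other fourteen
entries of this submatrix are within $O(\epsilon^{1/2})$ of zero in the diagonal
blocks, and of one in the off-diagonal blocks. At these limiting values, the
minor is $(b-1)(c-1)$. Comparing the coefficients of $1$, $b$, $c$ and $bc$, and
using the fact that the minor is $O(\epsilon)$, we obtain:
\[
\frac{|b-1|}{1+|b|}\cdot\frac{|c-1|}{1+|c|}=O(\epsilon^{1/2}).
\]
One of the two factors is thus $O(\epsilon^{1/4})=O(h^{-13})$. Since
$1+|b|\leq2+|b-1|$, and likewise for $c$, the corresponding entry is
$1+O(h^{-13})$. By \eqref{eq:pairs} and $|\Gamma_{ij}|\leq h^3$, the other entry
is $\Gamma_{ij}+O(h^{-10})$. Every cell $(i,j)$ therefore has one of two types:
\[
\text{I:}\quad(B_{ij},C_{ji})=(1,\Gamma_{ij})+O(h^{-10}),
\qquad
\text{II:}\quad(B_{ij},C_{ji})=(\Gamma_{ij},1)+O(h^{-10}).
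\]
Cells with $\Gamma_{ij}=1$, including those of row $0$ and column $0$, have both
types. Call the other cells \emph{marked}. They are the cells $(i,i)$ with
$i\geq1$, and the cells $(i,j)$ for which $ij$ is an edge of $G$.

\paragraph{Consistency of the types.}
Suppose that two marked cells $(i,j)$ and $(i,l)$ have types I and II,
respectively. The entries of $\tH$ are now known to be $O(h^3)$, with errors
$O(h^{-10})$. The minor on $\{0,i,\bar j,\bar l\}$ is therefore:
\[
\det\begin{pmatrix}1&1\\1&\Gamma_{il}\end{pmatrix}
\det\begin{pmatrix}1&\Gamma_{ij}\\1&1\end{pmatrix}+O(h^{9}h^{-10})
=(\Gamma_{il}-1)(1-\Gamma_{ij})+O(h^{-1}).
\]
The product is a nonzero integer, whereas the minor has modulus at most
$\epsilon$. This is impossible for large $h$. Marked cells in the same row thus
have the same type. The minor on $\{i,k,\bar0,\bar j\}$ gives the same conclusion
for marked cells $(i,j)$ and $(k,j)$ in the same column.

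For every edge $ij$, the cells $(i,i)$, $(i,j)$ and $(j,j)$ consequently share a
type. Since $G$ is connected, all marked cells do. If this type is I, then
$\tH=H+O(h^{-10})$ entrywise. If it is II, then $\tH=H'+O(h^{-10})$. The error is
at most $h^{-9}$ for large $h$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

It is $\NP$-complete to decide whether a simple graph $G$ has a cut with at least
$k$ edges \citep{garey}. We may take $G$ connected, because a bridge joining two
components increases the maximum cut by exactly one. Let $G$ have $h-1$ vertices.
We may also assume that $h\geq h_0$ and $1\leq k\leq h^2/2$, since the other
instances can be decided directly. Set:
\[
\tau=h^2(4k-2)\in[h^2,2h^4].
\]

\paragraph{A large cut excludes every valid matching kernel.}
Suppose that $\operatorname{cut}(x)\geq k$ for some $x\in\{-1,1\}^h$, and let
$\tM_0$ match $(G,\tau)$. Validity is unaffected by diagonal similarity and by
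exchanging the two groups of items. By Proposition~\ref{prop:stable}, we may
therefore assume that $\tH=\sqrt\tau\,\tM_0$ is entrywise within $h^{-9}$ of $H$.
Equation~\eqref{eq:cut} gives:
\[
\sum_j|(\Gamma x)_j|\geq x'\Gamma x\geq4h^2k\geq(1+h^{-2})\tau.
\]
Define $z\in\mathbb R^{2h}$ by:
\[
z_i=x_i,\qquad z_{\bar j}=(1-h^{-3})\tau^{-1/2}|(\Gamma x)_j|.
\]
Since $|(\Gamma x)_j|\leq h^4$ and $\sqrt\tau\geq h$, we have
$\|z\|_1\leq h+h^4\leq h^5$. Each coordinate of $\tH z$ is thus within $h^{-4}$ of
the corresponding coordinate of $Hz$. In the first group:
\[
(\tH z)_i\geq\sum_jz_{\bar j}-h^{-4}
\geq(1-h^{-3})(1+h^{-2})\sqrt\tau-h^{-4}>\sqrt\tau\,|z_i|.
\]
In the second group, if $z_{\bar j}\neq0$, then $(\Gamma x)_j$ is a nonzero
integer, and:
\[
|(\tH z)_{\bar j}|\geq|(\Gamma x)_j|-h^{-4}
>(1-h^{-3})|(\Gamma x)_j|=\sqrt\tau\,|z_{\bar j}|.
\]
By Lemma~\ref{lem:basic}(iii), $\tM_0$ is not valid.

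\paragraph{Approximation by printed kernels.}
Put $\eta=n^{-\alpha}$. For part (i), we may assume $\varepsilon<1-\alpha$, and we
set $g(n)=n^\varepsilon$. For part (ii), we set $g(n)=(\log n)^\kappa$, with
$\kappa>0$ chosen below. In both cases, $t_n=\eta n/g(n)$ satisfies
$t_n\to\infty$ and $t_n=o(n)$.

Suppose that the conclusion fails. Then, for all large $n$ and every
$M\in\cV_n(\eta)$ with full support, some $\tM\in\cC_n$ satisfies
$\cD(p_M,p_{\tM})<t_n$. Let $\widehat M$ be a printed kernel with
$\TV(p_{\tM},p_{\widehat M})\leq2^{-n}$. By the Cauchy--Schwarz inequality,
replacing $\tM$ by $\widehat M$ changes the affinity with $p_M$ by at most:
\[
\Bigl\{\sum_y\bigl(p_{\tM}(y)^{1/2}-p_{\widehat M}(y)^{1/2}\bigr)^2\Bigr\}^{1/2}
\leq(2\cdot2^{-n})^{1/2}.
\]
For large $n$, we have $e^{-t_n/2}-2^{(1-n)/2}\geq e^{-t_n}$. Hence there is an
$n_0$ such that, for $n\geq n_0$, we have $t_n\geq1$ and every such $M$ admits a
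printed kernel with:
\begin{equation}
\label{eq:printed}
\cD(p_M,p_{\widehat M})\leq2\eta n/g(n).
\end{equation}

\paragraph{Certificates for the absence of a large cut.}
Given $(G,k)$, take $n\geq n_0$ with $g(n)\geq2h^{127}$. A certificate consists
of an input string for the algorithm of $\cC$ in dimension $n$, together with the
data $(s,u,y_u,\xi)$ of a conditional kernel of order $2h$. The verifier runs the
algorithm and rejects if nothing is printed. Otherwise, it checks that
$D_{y_u}+\widehat M_u$ is invertible and computes the conditional kernel
\eqref{eq:conditional} of the printed kernel $\widehat M$. It accepts if this
kernel matches $(G,\tau)$. The minors of $M_{G,\tau}$ are rational by
\eqref{eq:graphlaw}, so \eqref{eq:match} requires $O(h^4)$ exact rational
comparisons. The length of the certificate and the running time are polynomial
in $n$.

If the verifier accepts, the matching kernel is valid by
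Lemma~\ref{lem:basic}(i). By the first step, $G$ has no cut with at least $k$
edges.

Conversely, suppose that $G$ has no such cut. By \eqref{eq:cut}, every sign vector
satisfies $x'\Gamma x\leq h^2(4k-3)<\tau$, so \eqref{eq:graphvalid} holds. Also,
$\eta n=t_ng(n)\geq h^3$. Let $M$ be the kernel of Lemma~\ref{lem:extract}. By
\eqref{eq:printed}, some printed kernel satisfies
$\cD(p_M,p_{\widehat M})\leq\eta nh^{-127}$. It has a conditional kernel that
matches $(G,\tau)$, so an accepted certificate exists.

\paragraph{Part (i).}
Take $n=\max(n_0,h^b)$ for a fixed integer $b\geq128/\varepsilon$. Then
$g(n)\geq2h^{127}$, and the verifier runs in time polynomial in $h$. The
complement of an $\NP$-complete problem thus belongs to $\NP$, which gives
$\NP=\coNP$.

\paragraph{Part (ii).}
A 3-CNF formula in $\ell$ variables has $O(\ell^3)$ distinct clauses. It reduces
in polynomial time to an instance $(G,k)$ with $h\leq\ell^b$, for an absolute
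constant $b$ and all large $\ell$. Take $\kappa=256b$ and
$n=2^{\lceil\sqrt\ell\rceil}$. For large $\ell$, we have $n\geq n_0$ and:
\[
g(n)\geq(\sqrt\ell\,\log2)^{256b}\geq2\ell^{127b}\geq2h^{127}.
\]
The verifier then recognizes unsatisfiable formulas in nondeterministic time
$2^{O(\sqrt\ell)}$, contrary to the assumption. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:converse}}
\label{app:converse}

A sign vector with $p_M(y)<0$ proves that a rational kernel $M$ is invalid, so
validity belongs to $\coNP$. If $\NP=\coNP$, every valid rational kernel has a
certificate of polynomial length. The algorithm reads a kernel and a certificate,
and prints the kernel if the certificate is correct. It remains to approximate an
arbitrary valid $M$ by a valid kernel with polynomially many digits.

Let $\varrho(M)$ be the largest modulus of a real eigenvalue of $D_yM$, over all
sign vectors $y$. \citet{rump} proves that, for distinct indices
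$i_1,\ldots,i_k$:
\[
|M_{i_1i_2}M_{i_2i_3}\cdots M_{i_ki_1}|^{1/k}\leq(3+2\sqrt2)\,\varrho(M).
\]
Lemma~\ref{lem:basic}(iii) gives $\varrho(M)\leq1$. If the arc $(i,j)$ has weight
$|M_{ij}|/6$, the product of the weights along any cycle is therefore less than
one. Let $d_i$ be the largest such product along a walk starting at $i$,
including the empty walk. Then $1\leq d_i<\infty$ and $|M_{ij}|d_j\leq6d_i$. After
a diagonal similarity, all entries of $M$ thus have modulus at most six.

Now replace $M$ by $(1-4^{-n})M$. By Lemma~\ref{lem:basic}(ii), this reverses each
sign with probability $4^{-n}/2$. The distribution moves by at most
$n4^{-n}/2\leq2^{-n-1}$ in total variation, and every configuration now has
probability at least $(4^{-n}/2)^n\geq2^{-3n^2}$. Since the entries are bounded,
they can be rounded to $O(n^2)$ binary digits in such a way that each probability
\eqref{eq:law} changes by at most $2^{-4n^2}$. The rounded kernel is valid, and the
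total change in total variation is at most $2^{-n}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sos}}
\label{app:sos}

\paragraph{Closure properties.}
The existence of an identity \eqref{eq:sos} at level $d$ is preserved when the
items are relabeled. It is also preserved by a diagonal similarity with
$D=\operatorname{diag}(d_i)$. Indeed, substituting $z=D^{-1}w$ gives:
\[
z_i^2-(Mz)_i^2=d_i^{-2}\left\{w_i^2-(DMD^{-1}w)_i^2\right\}.
\]
Moreover, $\|z\|^{2d+2}-a^{d+1}\|w\|^{2d+2}$ is a sum of squares for
$a=\min_id_i^{-2}$, and it suffices to divide the identity by $a^{d+1}$.

Finally, the property passes to conditional kernels, through the substitution
\eqref{eq:lift}. The terms with $i\in s$ take the required form, and those with
$i\in u$ vanish. Each other term equals $-\sigma_i(z)(Mz)_i^2$ and can be moved to
the right-hand side, where $\|z\|^{2d+2}-\|w\|^{2d+2}$ is also a sum of squares.

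\paragraph{The target.}
Let $h$ be the smallest even integer with $h\geq\max(h_0,2d+6)$. Put $v=h-1$, let
$G$ be the complete graph on $v$ vertices, and set
$\tau=h^2(v^2-1/2)\in[h^2,2h^4]$. For a sign vector $x$, the sum
$t=x_1+\cdots+x_v$ is odd. Hence:
\[
x'\Gamma x=(x_0+t)^2+h^2(v^2-t^2)\leq h^2v^2-(h^2-4)t^2\leq h^2(v^2-1)+4<\tau,
\]
and \eqref{eq:graphvalid} holds. We show below that no member of $\cS_{2h,d}$
matches $(G,\tau)$. By Lemma~\ref{lem:extract} and closure under conditioning, it
follows that, for $\eta n\geq h^3$, the kernel $M$ of that lemma satisfies
$\cD(p_M,p_{\tM})>\eta nh^{-127}$ for every $\tM\in\cS_{n,d}$. Since $h=O(d+1)$,
this proves the proposition.

\paragraph{The Grigoriev--Laurent functional.}
We use the following result of \citet{grigoriev} and
\citet[Theorem~6]{laurent}; see also \citet[Theorem~1.4 and
Section~2.1]{kunisky}. For odd $v\geq3$, there is a linear functional $\pE$ on the
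polynomials in $x_1,\ldots,x_v$ of degree at most $v-1$ such that:
\[
\pE[1]=1,\qquad \pE[f^2]\geq0,\qquad \pE[(x_i^2-1)f]=0,\qquad \pE[tf]=0,
\]
whenever the polynomial in brackets has degree at most $v-1$. Here
$v-1\geq2d+4$. Write $f_1\equiv f_2$ if $f_1-f_2$ is a sum of multiples of $t$ and
of the $x_i^2-1$, each of degree at most four. In that case,
$\pE[\phi f_1]=\pE[\phi f_2]$ for every polynomial $\phi$ of degree at most $2d$.

\paragraph{No matching kernel has a certificate.}
Suppose that $\tM_0\in\cS_{2h,d}$ matches $(G,\tau)$. By
Proposition~\ref{prop:stable} and the closure properties, we may assume that
$\tH=\sqrt\tau\,\tM_0$ is entrywise within $h^{-9}$ of $H$. Substitute in
\eqref{eq:sos} the following affine functions of $x_1,\ldots,x_v$:
\[
z_0=z_{\bar0}=0,\qquad z_i=x_i,\qquad z_{\bar i}=h,\qquad i=1,\ldots,v.
\]
We claim that, for every item $k$, the polynomial $(\tH z)_k^2-\tau z_k^2$ is
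congruent under $\equiv$ to a sum of squares of degree at most four.

For $k\in\{0,\bar0\}$, it is a square. For $i\geq1$, we have:
\[
(Hz)_i=hv,\qquad (Hz)_{\bar i}=h^2vx_i+(1-h^2)t.
\]
Put $g_i=hv$ and $g_{\bar i}=h^2vx_i$, so that $g_k^2\equiv h^2v^2z_k^2$ in both
groups. The affine function $e_k=((\tH-H)z)_k$ has coefficients whose moduli sum
to at most $h^{-9}v(1+h)\leq h^{-7}$. Since $h^2v^2-\tau=h^2/2$, we obtain:
\[
(\tH z)_k^2-\tau z_k^2\equiv c_k+2g_ke_k+e_k^2,
\qquad c_k\in\{h^2/2,\ h^4/2\}.
\]
The polynomial $2g_ke_k$ is a combination of monomials of degree at most two,
with coefficients whose moduli sum to at most $2h^3h^{-7}<c_k$. For any such
monomial $\chi$, we have $1\pm\chi\equiv(1\pm\chi)^2/2$. Hence $c_k+2g_ke_k$ is
congruent to a sum of squares of degree at most four, which proves the claim.

After the substitution, each $\sigma_k$ is a sum of squares of degree at most
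$2d$ in $x$. By the claim, $\pE$ is nonpositive on the left-hand side of
\eqref{eq:sos}. On the right-hand side, the identity forces $\deg\sigma\leq2d+2$,
so $\pE[\sigma(z)]\geq0$, while:
\[
\pE\bigl[\|z\|^{2d+2}\bigr]=(v+vh^2)^{d+1}>0.
\]
This contradiction completes the proof. \hfill$\square$

\end{document}
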